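\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cI{\mathcal{I}}
\def\Bin{\mathrm{Binom}}
\def\Tune{\mathrm{Tune}}
\def\KL{\mathrm{KL}}
\def\sign{\mathrm{sign}}

\title{Sharp Minimax Rates for Collaborative Learning of Discrete Distributions under Heterogeneity and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users in $T$ clusters of size $n$ each send $b$ bits about one sample from an alphabet of size $d$. The distribution of each cluster differs from an unknown center in at most $s$ entries. Huang, Lee, Dobriban and Hassani introduced this problem and solved it up to logarithmic factors for large clusters. Their bound requires $n\ge 2^{b+6}\ln n$ and contains a term, $d/n^2$ in squared $\ell_2$ error and $d/n$ in $\ell_1$ error, that collaboration does not reduce. We determine the non-interactive minimax rate in both losses, up to absolute constants, for all values of $n,T,d,s,b$. The extra term and the condition on $n$ are unnecessary, while a factor $\ln(ed/s)$ missing from the known lower bound is necessary. Our estimator uses the same messages as the earlier one and does not know $s$. For fixed $s,b$ and sufficiently many clusters, it is consistent in $\ell_1$ when $n\gg\ln d$, where the earlier bounds need $n\gg d$. We also show that, under a mild sample size condition, $r$ rounds of interaction replace the logarithm by its $r$-fold iterate, and that this is optimal.
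\end{abstract}

\section{Introduction}

Federated systems often need a separate frequency estimate for each of many small groups of users. One group has too little data to learn a distribution on a large alphabet, especially from short messages. Pooling the groups gives enough data, but estimates the wrong distribution.

Huang, Lee, Dobriban and Hassani \cite{HLDH} modeled this situation by \emph{sparse heterogeneity}: each of $T$ clusters agrees with a central distribution outside at most $s$ of the $d$ entries. Their method, SHIFT, takes entry-wise medians of hashed counts and then fine-tunes the result for each cluster. Write $K=2^b$ for the number of possible messages. Their main theorem states that if $n\ge 64K\ln n$, then
\begin{equation}\label{eq:old}
\E\|\widehat p^{\,t}-p^t\|_2^2=\tilde O\Big(\frac{\max\{K,s\}}{Kn}+\frac{d}{KTn}+\frac{d}{n^2}\Big).
\end{equation}
Their lower bound consists of the first two terms.

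The third term matters when clusters are small and numerous, which is where collaboration should help most. Its $\ell_1$ counterpart $d/n$ makes the guarantee vacuous for $n<d$. Section \ref{sec:highlights} shows that the median really does fail there. We replace it with a method that is minimax optimal among non-interactive protocols at every sample size, with no logarithmic loss. Table \ref{tab} compares the rates.

\begin{table}[t]
\centering\small
\caption{\small Rates when $K=2^b\le d$, $KTn\ge d^2$ and $n\ge C(s+s^2/K)L^5$, where $L=\ln(ed/s)$. Here $L_r=L_r(d/s)$ is the $r$-fold iterated logarithm. The first row also needs $n\ge64K\ln n$. Theorems \ref{thm:main} and \ref{thm:lower} give the one-round rate without any of these conditions.}\label{tab}
\begin{tabular}{lcc}
\toprule
Result & Squared $\ell_2$ error & $\ell_1$ error\\
\midrule
Median SHIFT \cite{HLDH} & $\tilde O\big(\frac1n+\frac{s}{Kn}+\frac{d}{KTn}+\frac{d}{n^2}\big)$ & $\tilde O\big(\sqrt{\frac sn}+\frac{s}{\sqrt{Kn}}+\frac{d}{\sqrt{KTn}}+\frac dn\big)$\\[3pt]
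Lower bound \cite{HLDH} & $\Omega\big(\frac1n+\frac{s}{Kn}+\frac{d}{KTn}\big)$ & $\Omega\big(\sqrt{\frac sn}+\frac{s}{\sqrt{Kn}}+\frac{d}{\sqrt{KTn}}\big)$\\
\midrule
One round (Theorems \ref{thm:main}, \ref{thm:lower}) & $\Theta\big(\frac1n+\frac{sL}{Kn}+\frac{d}{KTn}\big)$ & $\Theta\big(\sqrt{\frac sn}+\frac{s\sqrt L}{\sqrt{Kn}}+\frac{d}{\sqrt{KTn}}\big)$\\[3pt]
$r$ rounds (Theorems \ref{thm:rounds}, \ref{thm:lower}) & $\Theta\big(\frac1n+\frac{sL_r}{Kn}+\frac{d}{KTn}\big)$ & $\Theta\big(\sqrt{\frac sn}+\frac{s\sqrt{L_r}}{\sqrt{Kn}}+\frac{d}{\sqrt{KTn}}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We propose Rank-SHIFT and bound its $\ell_1$ and $\ell_2$ errors for all parameters (Theorem \ref{thm:main}). Compared with \eqref{eq:old}, the bound has no $d/n^2$ term, no condition on $n$ and no hidden logarithms. It also improves the term $d/(KTn)$ when $KTn\ll d^2$. The same holds for transfer to a new cluster (Theorem \ref{thm:transfer}).
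\item We prove matching lower bounds for all parameters (Theorem \ref{thm:lower}). They show that non-interactive protocols cannot in general attain the lower bound of \cite{HLDH}, however large $n$ is.
\item We determine the gain from $r$ rounds of interaction under a sample size condition (Theorem \ref{thm:rounds} and Corollary \ref{cor:minimax}). With $\log^*(d/s)$ rounds, the lower bound of \cite{HLDH} is attained up to a constant, for all clusters at once.
\end{itemize}

\subsection{Related Works}

\paragraph{Learning with heterogeneity.}
The closest work is \cite{HLDH}, and we know of no later improvement for its model. We keep its two-stage design and its division of the entries into well-aligned and poorly aligned ones. A later paper \cite{MOLAR} uses weighted medians for sparsely heterogeneous regression. Its rates are optimal up to logarithms for Gaussian noise, and acquire a higher-order term for general noise.

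\paragraph{Estimating distributions under communication constraints.}
For $N$ homogeneous users and $K\le d$, the squared $\ell_2$ rate is $d/(KN)$ when $KN\ge d^2$ \cite{HMOW,BHO,ACSTu,YGH}. Uniform hashing was used for sparse distributions in \cite{AKLS}, with a logarithmic gap between the bounds. For sparse distributions the dependence on $d$ disappears at large $N$, even without interaction \cite{CKOs}. Our lower bound shows that it persists for sparse \emph{differences}. The proof adds a uniform background to the construction of \cite{AKLS}. Using early messages to focus later ones appears in \cite{CKOs,CKOp} and in distilled sensing \cite{HCN}. Interaction is known to save a logarithm for sparse product distributions \cite{ACSTr}, and iterated-logarithm trade-offs are known for selecting the most biased coins \cite{AAAK}. Our multi-round schedule follows these ideas.

\paragraph{Robust and sparse estimation.}
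Cho, Luo and Gao \cite{CLG} found the optimal rate, in probability, for a binomial parameter under Huber contamination. Lemma \ref{lem:rank} obtains their rate in mean square, for a fixed set of outliers and any sample size. Its estimator inverts a rank statistic, in the spirit of \cite{HL} and of mid-$p$ values \cite{Lan}. Our fine-tuning step is penalized model selection \cite{BM}, and the function $\Gamma$ below is the Gaussian minimax rate over an $\ell_1$ ball \cite{DJ}.

\subsection{Notations}
Let $[d]=\{1,\dots,d\}$, and let $\cP_d$ be the set of distributions on $[d]$. The restriction of a vector $v$ to $S\subseteq[d]$ is $v_S$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $c,C$ are positive absolute constants that may change between lines. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. For $x\ge1$, let $L_0(x)=x$, $L_{r+1}(x)=1+\ln L_r(x)$ and $L_\infty(x)=1$. Throughout, $K=2^b\ge2$, $L=\ln(ed/s)$ and $q\in\{1,2\}$.

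\section{Problem Setup}

Cluster $t\in[T]$ has $n$ users. Each holds one sample from $p^t\in\cP_d$, and all samples are independent. For some unknown $p^\star\in\cP_d$,
\begin{equation}\label{eq:model}
\|p^t-p^\star\|_0\le s\quad\text{for all }t\in[T].
\end{equation}
We take $2\le s\le d$, because $s\le1$ forces $p^t=p^\star$.

Each user sends at most one message in $[K]$. The server knows the cluster of each user, and all parties share public randomness. In each round of an \emph{$r$-round protocol}, the public randomness and the earlier messages determine which users speak and which channels from $[d]$ to $[K]$ they use. Thus $r=1$ is the non-interactive case, and $r=\infty$ allows arbitrary sequential interaction. The minimax risk is
\[
R_q^{(r)}=\inf\ \sup\ \max_{t\in[T]}\E\|\widehat p^{\,t}-p^t\|_q^q,
\]
with the infimum over $r$-round protocols and estimators, and the supremum over \eqref{eq:model}.

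\paragraph{The rate function.}
Let $\tau_N(u)$ be the positive solution $x$ of $Nx\ln(1+Kx)=u$. Treating $Ku\le N$ and $Ku>N$ separately gives
\begin{equation}\label{eq:tau}
\tau_N(u)\asymp\sqrt{\frac{u}{KN}}+\frac{u}{N\ln(e+Ku/N)}.
\end{equation}
For $m\in[d]$, define
\begin{equation}\label{eq:rate}
\lambda_N(m)=\tau_N\Big(\ln\frac{ed}{m}\Big)+\frac1{\sqrt{Nm}},\qquad
\Phi_q(N,s)=\max_{m\in[s]}\ m\Big(\frac1m\wedge\lambda_N(m)\Big)^q .
\end{equation}
Informally, $\lambda_N(m)$ is the size at which $N$ users can recover $m$ perturbed entries, and $1/m$ is the size that the simplex allows. We also write $\phi_N(m)=m\lambda_N(m)^q$ and $\phi_N(0)=0$.

\section{Algorithm}

We use the encoding of \cite{AKLS,HLDH}. A user with sample $X$ sends $Y=h(X)$, where $h:[d]\to[K]$ is a public, uniformly random function, independent across users. Let $N_k^t$ be the number of users in cluster $t$ with $h(k)=Y$. Then
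\[
N_k^t\sim\Bin(n,\theta_k^t),\qquad \theta_k^t=\frac1K+\Big(1-\frac1K\Big)p_k^t,
\]
and the \emph{hashed estimate} $y_k^t=(KN_k^t/n-1)/(K-1)$ is unbiased for $p_k^t$.

\subsection{The Rank-SHIFT Method}

The first ingredient replaces the median. For $B\sim\Bin(n,\theta)$ and $x\in\{0,\dots,n\}$, let
\[
\psi_\theta(x)=\PP(B<x)-\PP(B>x).
\]
This is continuous and strictly decreasing in $\theta\in[0,1]$, and $\psi_0\ge0\ge\psi_1$. Hence, for any counts $N^1,\dots,N^T$, the equation $\sum_t\psi_\theta(N^t)=0$ has a unique root. We call the root the \emph{rank estimate}. It can be computed by bisection.

The second ingredient is fine-tuning. Given a hashed estimate $y$ from $N$ users and a reference vector $a$, choose
\[
\widehat S\in\arg\min_{S\subseteq[d]}\big\{\|(y-a)_{S^c}\|_q^q+3C_0\,\phi_N(|S|)\big\},
\]
where $C_0$ is the absolute constant of Lemma \ref{lem:noise}. This only requires sorting the entries of $|y-a|$. Form the vector equal to $y$ on $\widehat S$ and to $a$ elsewhere. We let $\Tune_N(y,a)$ be a point of $\cP_d$ nearest to it in $\ell_q$.

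\begin{algorithm}[h]
\caption{Rank-SHIFT}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} counts $N_k^t$ and hashed estimates $y^1,\dots,y^T$
\STATE $\triangleright$ Stage I: learn a reference vector
\STATE $\widetilde p\leftarrow\Tune_{Tn}\big(T^{-1}\sum_ty^t,\,0\big)$
\FOR{$k\in[d]$}
\STATE $\widehat\theta_k\leftarrow$ rank estimate of $N_k^1,\dots,N_k^T$
\STATE $\check p_k\leftarrow(K\widehat\theta_k-1)_+/(K-1)$ \ and \ $a_k\leftarrow\check p_k\wedge2\widetilde p_k$
\ENDFOR
\STATE $\triangleright$ Stage II: adapt it to each cluster
\STATE \textbf{output:} $\widehat p^{\,t}=\Tune_n(y^t,a)$ for $t\in[T]$
\end{algorithmic}
\end{algorithm}

\subsection{Error Bounds for Rank-SHIFT}

\begin{theorem}\label{thm:main}
For all $n,T,b\ge1$, $2\le s\le d$ and $t\in[T]$, Algorithm \ref{alg} satisfies
\[
\E\|\widehat p^{\,t}-p^t\|_q^q\lesssim\Phi_q(n,s)+\Phi_q(Tn,d).
\]
\end{theorem}

The algorithm does not use $s$. Theorem \ref{thm:lower} shows that the bound is always tight. It has the following explicit forms.

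\begin{proposition}\label{prop:explicit}
Let $K\le d$ and $\Gamma(M)=\sqrt{\ln(1+d^2/M)/M}$.
\begin{enumerate}
\item[(a)] If $KTn\ge d^2$, then $\Phi_q(Tn,d)\asymp d/(KTn)^{q/2}$.
\item[(b)] For all $n$ and $T$,
\[
\Phi_1(n,s)+\Phi_1(Tn,d)\asymp1\wedge\Big(\sqrt{\frac sn}+s\sqrt{\frac{L}{Kn}}+\frac{sL}{n\ln(e+KL/n)}+\frac d{\sqrt{KTn}}\Big).
\]
\item[(c)] If $n\ge K\ln(ed)$, then
\[
\Phi_2(n,s)+\Phi_2(Tn,d)\asymp\frac1n+\Big(\frac{sL}{Kn}\wedge\Gamma(Kn)\Big)+\Gamma(KTn).
\]
\end{enumerate}
\end{proposition}

For example, let $K=s=2$, $T\ge d^2$ and $n\ge2\ln(ed)$. Our squared $\ell_2$ and $\ell_1$ bounds are of order $\ln(d)/n$ and $\sqrt{\ln(d)/n}$. The median bounds of \cite{HLDH} are at least of order $d/n^2$ and $d/n$. Their trimmed-mean bounds, at the best trimming level, are at least of order $d^{1/3}/n$ and $\sqrt{d/n}$.

The reference vector also serves a cluster that took no part in Stage I.

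\begin{theorem}\label{thm:transfer}
Suppose a new cluster has $1\le\tilde n\le n$ users and $\|p^{T+1}-p^\star\|_0\le s$. Then $\widehat p^{\,T+1}=\Tune_{\tilde n}(y^{T+1},a)$ satisfies
\[
\E\|\widehat p^{\,T+1}-p^{T+1}\|_q^q\lesssim\Phi_q(\tilde n,s)+\Phi_q(Tn,d).
\]
\end{theorem}

\subsubsection{Highlights of Theoretical Analysis}\label{sec:highlights}

A better analysis of the median could not give Theorem \ref{thm:main}. A median of counts is a multiple of $1/2$, so an entry of the output of median-based SHIFT has at most one possible value in $(0,\frac1{2n})$. Some $x$ in this interval is therefore at distance at least $\frac1{8n}$ from every possible value. If $n<d$, give all clusters one distribution with $n$ entries equal to $x$. The $\ell_1$ error is then at least $1/8$, whatever $T$ and $b$ are.

The rank equation avoids this rounding. By symmetry, $\E\psi_\theta(B)=0$ exactly when $B\sim\Bin(n,\theta)$. It also remains informative when most counts are zero, as happens for $n\ll K$.

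\begin{lemma}\label{lem:rank}
Let $G\subseteq[T]$ be a fixed set of size $(1-\epsilon)T$, with $\epsilon\le1/200$. Suppose that $N^t$, $t\in G$, are i.i.d.\ $\Bin(n,\theta)$, and that the other counts are arbitrary. Then the rank estimate satisfies
\[
\big(\E(\widehat\theta-\theta)^2\big)^{1/2}\lesssim\epsilon\Big(\sqrt{\frac\theta n}+\frac1n\Big)+\sqrt{\frac{\theta}{Tn}}+\frac1{Tn}.
\]
\end{lemma}

Here $1/n$ is multiplied by the fraction of outliers. These fractions sum to at most $s$ over the $d$ entries, which removes the term $d/n^q$.

The cap $a_k\le2\widetilde p_k$ handles small total sample sizes. The pooled distribution $\bar p=T^{-1}\sum_tp^t$ differs from $p^\star$, but $p_k^\star\le2\bar p_k$ whenever most clusters agree with the center at $k$. The cap therefore suppresses the noise on light entries, at the price of the error in estimating $\bar p$. It also ensures $\|a\|_1\le2$, so that fine-tuning attains the single-cluster minimax rate even when $s$ is too large for collaboration to help.

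\subsection{Multi-Round Rank-SHIFT}

The factor $L$ is the cost of locating the entries where a cluster differs from the center. With interaction, the server can discard entries that agree with $a$, and ask later users to hash only the remaining ones. The collision noise is proportional to the \emph{probability mass} of the remaining entries, so reducing their number is not enough. We therefore also withdraw the heavy ones from testing and estimate them locally. Appendix \ref{app:rounds} gives the protocol, which uses the value of $s$.

\begin{theorem}\label{thm:rounds}
Suppose $n\ge C(s+s^2/K)L^5$ for a sufficiently large $C$. For each $1\le r\le\infty$, there is an $r$-round protocol such that, for all $t\in[T]$,
\begin{equation}\label{eq:rounds}
\E\|\widehat p^{\,t}-p^t\|_q^q\lesssim s\Big(\frac1{sn}+\frac{L_r(d/s)}{Kn}\Big)^{q/2}+\Phi_q(Tn,d).
\end{equation}
\end{theorem}

Up to the factor $L^5$, the condition on $n$ is necessary for a small $\ell_1$ error, by the next theorem.

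\section{Lower Bounds}

Define $\Phi_q^{(r)}$ as in \eqref{eq:rate}, with $L_r(d/m)$ in place of $\ln(ed/m)$. In particular, $\Phi_q^{(1)}=\Phi_q$.

\begin{theorem}\label{thm:lower}
For all $n,T,b\ge1$, $2\le s\le d$ and $1\le r\le\infty$,
\[
R_q^{(r)}\gtrsim\Phi_q^{(r)}(n,s)+\Phi_q^{(r)}(Tn,d).
\]
This holds even if only one prescribed cluster is to be estimated. For a new cluster with $\tilde n\le n$ users, the minimax risk is $\gtrsim\Phi_q^{(r)}(\tilde n,s)+\Phi_q^{(r)}(Tn,d)$.
\end{theorem}

As in \cite{HLDH}, the two terms come from two submodels. In the first, the center is known and only the target cluster deviates. In the second, all clusters are equal. Half of the mass in our construction is spread uniformly, so that every message useful for one entry is also sent by users holding other entries.

\begin{corollary}\label{cor:minimax}
For all parameters, $R_q^{(1)}\asymp\Phi_q(n,s)+\Phi_q(Tn,d)$, and Theorem \ref{thm:transfer} is optimal among one-round protocols. Suppose in addition that $K\le d$ and $n\ge C(s+s^2/K)L^5$. Then \eqref{eq:rounds} gives the order of $R_1^{(r)}$ for every $r$, and also that of $R_2^{(r)}$ if $KTn\ge d^2$.
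\end{corollary}

The lower bound in \cite{HLDH} is stated without a sample size condition. Proposition \ref{prop:explicit}(c) shows that it needs one, since $\Gamma(KTn)\ll d/(KTn)$ when $KTn\ll d^2$.

\section{Conclusion and Future Directions}

We have determined the non-interactive minimax rate under sparse heterogeneity at every sample size, and it is attained without knowing $s$. Our multi-round upper bound is more limited: it uses $s$ and assumes a minimum cluster size. Removing these two restrictions remains open here, as does the sharp rate for clusters of very unequal sizes. We have not optimized the penalty constant, which would need calibration in practice.

\appendix

\section{General Lemmas}

\begin{lemma}[Bennett, Bernstein and bounded differences; see \cite{BLM}]\label{lem:conc}
Let $Z$ be a sum of independent centered variables bounded by $1$ in absolute value, with $\mathrm{Var}(Z)\le v$. For $x>0$,
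\[
\PP(|Z|\ge x)\le2\exp\Big(-\max\Big\{\frac x2\ln\Big(1+\frac xv\Big),\ \frac{x^2}{2v+x}\Big\}\Big).
\]
If $F$ is a function of $N$ independent variables, each of which can change it by at most $2/N$, then $\PP(F\ge\E F+x)\le e^{-Nx^2/2}$.
\end{lemma}

\begin{lemma}[Properties of the rate]\label{lem:rate}\
\begin{enumerate}
\item[(i)] $\tau_N(u)\ge\sqrt{u/(KN)}$, and $\tau_{N/z}(u)=\tau_N(zu)\le z\tau_N(u)$ for $z\ge1$.
\item[(ii)] $\phi_N(m)\le2\max\{1,m/m'\}\,\phi_N(m')$ for $m,m'\in[d]$. In particular, $\Phi_q(N,s)\le2\phi_N(s)$.
\item[(iii)] If $s\lambda_N(s)\le1$, then $s\le N$ and $\phi_N(s)\le\Phi_q(N,s)$. Otherwise, $\Phi_q(N,s)=\Phi_q(N,d)$.
\item[(iv)] If $\|\delta\|_1\le3$, then some $S\subseteq[d]$ satisfies $\|\delta_{S^c}\|_q^q+\phi_N(|S|)\le10\,\Phi_q(N,d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the defining equation, since $\ln(1+x)$ is increasing and at most $x$.

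For (ii), the case $m\ge m'$ holds because $\lambda_N$ is decreasing. If $m<m'$, let $z=\ln(m'/m)$. Then $\ln(ed/m)\le(1+z)\ln(ed/m')$ and $(1+z)^2\le2e^z$. By (i), $\lambda_N(m)\le\sqrt{2m'/m}\,\lambda_N(m')$, which gives the claim.

The first case of (iii) is immediate from \eqref{eq:rate}. In the second, the term $m=s$ of the maximum equals $s^{1-q}$, and every term with $m>s$ is at most $m^{1-q}\le s^{1-q}$.

For (iv), let $m\in[d]$ be largest with $m\lambda_N(m)\le1$, and let $m=0$ if there is none. Let $S$ index the $m$ largest entries of $|\delta|$. Then $\phi_N(m)\le\Phi_q(N,d)$. If $m<d$, the entries outside $S$ are at most $3/(m+1)$ in absolute value. Hence $\|\delta_{S^c}\|_q^q\le9(m+1)^{1-q}\le9\Phi_q(N,d)$, by the maximality of $m$.
\end{proof}

By (i), multiplying $N$ by a constant changes $\Phi_q^{(r)}(N,s)$ by at most a constant factor.

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
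(a) With $N=Tn$ we have $N\ge d\ge K$, so $\lambda_N(d)\asymp(KN)^{-1/2}\le1/d$. The term $m=d$ gives the lower bound, and Lemma \ref{lem:rate}(ii) gives the upper bound.

(b) Lemma \ref{lem:rate}(ii) gives $\Phi_1(N,s)\asymp1\wedge s\lambda_N(s)$. Now use \eqref{eq:tau} and (a), noting that $d\lambda_{Tn}(d)\ge1$ if $KTn<d^2$.

(c) Let $N\ge K\ln(ed)$ and $M=KN$. By \eqref{eq:tau},
\[
\phi_N(m)\asymp\frac1N+\frac{m\ln(ed/m)}M,\qquad
\Phi_2(N,d)\asymp\frac1N+\max_{m\in[d]}\Big(\frac1m\wedge\frac{m\ln(ed/m)}{M}\Big).
\]
The first argument of the minimum decreases in $m$, and the second increases. If $d^2\le M$, the maximum is $d/M\asymp\Gamma(M)$. Otherwise let $\Lambda=\ln(ed^2/M)\in[1,M]$. At $m=\lceil\sqrt{M/\Lambda}\rceil\le d$ we have $\ln(ed/m)\asymp\Lambda$, so both arguments are of order $\sqrt{\Lambda/M}\asymp\Gamma(M)$. Thus $\Phi_2(N,d)\asymp1/N+\Gamma(KN)$. Finally, $\Phi_2(n,s)\asymp\phi_n(s)\wedge\Phi_2(n,d)$ by Lemma \ref{lem:rate}(ii) and (iii).
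\end{proof}

\section{Properties of Uniform Hashing}

Let $y$ be the hashed estimate from $N$ independent users whose distributions have average $p$. This covers both a single cluster and the pooled data. Write $y-p=w+\zeta$, where $w$ is the empirical distribution of the samples minus $p$.

Given the samples, the indicators of the collisions $h(k)=h(X)$, over all users and all $k\ne X$, are i.i.d.\ Bernoulli$(1/K)$. So the $\zeta_k$ are conditionally independent. Each is $\frac{K}{(K-1)N}\le\frac2N$ times a sum of at most $N$ centered Bernoulli$(1/K)$ variables. Therefore
\begin{equation}\label{eq:var}
\E w_k^2\le\frac{p_k}N,\qquad\E(y_k-p_k)^2\le\frac{p_k}N+\frac2{KN}.
\end{equation}
By Lemmas \ref{lem:conc} and \ref{lem:rate}(i), conditionally on the samples,
\begin{equation}\label{eq:tail}
\PP\big(|\zeta_k|>2z\tau_N(u)\big)\le2e^{-zu/2}\qquad(z\ge1).
\end{equation}

\begin{lemma}\label{lem:noise}
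There are an absolute constant $C_0$ and a random variable $\Xi\ge0$ with $\E\Xi\lesssim\phi_N(1)$ such that
\[
\|(y-p)_A\|_q^q\le C_0\phi_N(|A|)+\Xi\qquad\text{for all }A\subseteq[d].
\]
\end{lemma}
\begin{proof}
It suffices to prove such a bound for $\zeta$ and for $w$ separately. Let $t_j=\tau_N(\ln(ed/j))$, and let $|\zeta|_{(j)}$ be the $j$-th largest of the $|\zeta_k|$. By conditional independence and \eqref{eq:tail}, for $z\ge8$,
\[
\PP(|\zeta|_{(j)}>2zt_j)\le\binom dj\big(2e^{-z\ln(ed/j)/2}\big)^j\le e^{j(2-z/2)\ln(ed/j)}\le e^{-jz/4}.
\]
Integrating, $D_j=(|\zeta|_{(j)}^q-(16t_j)^q)_+$ satisfies $\E D_j\lesssim t_1^qe^{-j}$. Lemma \ref{lem:rate}(i) gives $\sum_{j\le m}t_j^q\le t_m^q\sum_{j\le m}(1+\ln\frac mj)^2\le5mt_m^q$. Hence $\|\zeta_A\|_q^q\le5\cdot16^q\phi_N(|A|)+\sum_jD_j$, as required.

For $w$ and $q=2$, use $\|w_A\|_2^2\le\|w\|_2^2$ and $\E\|w\|_2^2\le1/N\le\phi_N(1)$. For $q=1$, let $F_m=\max_{|A|=m}\|w_A\|_1$. Then $\E F_m\le\sqrt{m/N}\le\phi_N(m)$. Bounded differences give $\E(F_m-2\sqrt{m/N})_+\le e^{-m/2}/\sqrt N$. The sum over $m$ is $\lesssim\phi_N(1)$.
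\end{proof}

\subsection{Analysis Framework}

The next bound allows $a$ to depend on $y$, so Algorithm \ref{alg} needs no sample splitting.

\begin{proposition}\label{prop:tune}
For any random vector $a$,
\[
\E\|\Tune_N(y,a)-p\|_q^q\lesssim\E\min_S\big\{\|(p-a)_{S^c}\|_q^q+\phi_N(|S|)\big\}+\Phi_q(N,1).
\]
If $\|a\|_1\le2$ always, the right side is $\lesssim\Phi_q(N,d)$.
\end{proposition}
\begin{proof}
Let $z=y-a$ and $\delta=p-a$, and take any $S$. By the definition of $\widehat S$,
\[
\|z_{S\setminus\widehat S}\|_q^q+3C_0\phi_N(|\widehat S|)\le\|z_{\widehat S\setminus S}\|_q^q+3C_0\phi_N(|S|).
\]
Lemma \ref{lem:noise} gives $\|z_{\widehat S\setminus S}\|_q^q\le2\|\delta_{S^c}\|_q^q+2C_0\phi_N(|\widehat S|)+2\Xi$. Thus
\[
\|z_{S\setminus\widehat S}\|_q^q+C_0\phi_N(|\widehat S|)\le2\|\delta_{S^c}\|_q^q+3C_0\phi_N(|S|)+2\Xi.
\]
Before the estimate is mapped to $\cP_d$, its loss is
\begin{align*}
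\|(y-p)_{\widehat S}\|_q^q+\|\delta_{\widehat S^c}\|_q^q
&\le C_0\phi_N(|\widehat S|)+\|\delta_{S^c}\|_q^q+2\|z_{S\setminus\widehat S}\|_q^q+2C_0\phi_N(|S|)+3\Xi\\
&\le5\|\delta_{S^c}\|_q^q+8C_0\phi_N(|S|)+7\Xi.
\end{align*}
Passing to a nearest point of $\cP_d$ costs a factor of at most $2^q$. If $\lambda_N(1)\le1$, then $\E\Xi\lesssim\Phi_q(N,1)$. Otherwise $\Phi_q(N,1)=1$, while the loss is at most $2$. The last claim follows from Lemma \ref{lem:rate}(iv).
\end{proof}

\section{Rank-Based Method}

\subsection{Proof of Lemma \ref{lem:rank}}

Let $\omega=\sqrt{\theta/n}+1/n$. We first bound the drift of the estimating equation.

\begin{lemma}\label{lem:drift}
Let $B\sim\Bin(n,\theta)$ and $B'\sim\Bin(n,\theta')$ be independent, with $0<\Delta=|\theta'-\theta|\le\omega$. Then
\[
\sign(\theta'-\theta)\,\E\,\sign(B'-B)\ge\frac{\Delta}{48\omega}.
\]
\end{lemma}
\begin{proof}
Let $f_M(\beta)$ be the expected sign of a sum of $M$ independent $\pm1$ variables with mean $\beta\ge0$. Deleting one of an even number of votes at random preserves a strict majority and breaks a tie evenly. So $f_{2k+2}=f_{2k+1}$. Differentiating the binomial tail gives
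\[
f_{2k+1}(\beta)=(2k+1)\binom{2k}k4^{-k}\int_0^\beta(1-x^2)^k\,dx.
\]
For $M\in\{2k+1,2k+2\}$, the prefactor is at least $\sqrt M/2$, since $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$. The integrand is at least $1/2$ for $x\le M^{-1/2}$. Hence $f_M(\beta)\ge\frac14(1\wedge\beta\sqrt M)$, and this also holds for $M=0$.

Now $\sign(\theta'-\theta)(B'-B)$ is a sum of $n$ i.i.d.\ terms in $\{-1,0,1\}$. Each is nonzero with probability $\pi=\theta+\theta'-2\theta\theta'\in[\Delta,2\theta+\Delta]$, and then has mean $\beta=\Delta/\pi$. Let $M\sim\Bin(n,\pi)$ count the nonzero terms. By the Paley--Zygmund inequality,
\[
\PP(M>n\pi/2)\ge\frac{(\E M)^2}{4\E M^2}\ge\frac{n\pi}{4(1+n\pi)}.
\]
On this event $M\ge1$, and so $M\ge(1+n\pi)/3$. Therefore
\[
\E f_M(\beta)\ge\frac1{16}\Big(\frac{n\pi}{1+n\pi}\wedge\frac{n\Delta}{\sqrt{3(1+n\pi)}}\Big).
\]
Since $n\omega=1+\sqrt{n\theta}$, we have $1+n\Delta\le2n\omega$ and $1+n\pi\le3(n\omega)^2$. As $\pi\ge\Delta$, the two arguments of the minimum are at least $\Delta/(2\omega)$ and $\Delta/(3\omega)$.
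\end{proof}

\paragraph{Small deviations.}
Let $200\epsilon\omega\le\Delta\le\omega$ with $\Delta>0$, and let $\theta'=\theta+\Delta$. If $\widehat\theta>\theta'$, then $\theta'<1$ and
\[
\sum_{t\in G}\psi_{\theta'}(N^t)>-\epsilon T\ge-\frac{T\Delta}{200\omega}.
\]
By Lemma \ref{lem:drift}, this sum has mean at most $-T\Delta/(96\omega)$. By Jensen's inequality, each term has second moment at most $\PP(B\ne B')\le v$, where $v=1\wedge n(2\theta+\Delta)$. Lemma \ref{lem:conc} gives
\[
\PP(\widehat\theta>\theta+\Delta)\le2\exp\Big(-\frac{cT\Delta^2}{v\omega^2+\Delta\omega}\Big).
\]
The denominator is at most $8(\theta+\Delta)/n$: use $\omega^2\le4\theta/n$ if $n\theta\ge1$, and $\omega\le2/n$ otherwise. The same argument with $\theta'=\theta-\Delta$ bounds the lower tail. Thus
\[
\PP(|\widehat\theta-\theta|>\Delta)\le4\exp\Big(-\frac{cTn\Delta^2}{\theta+\Delta}\Big).
\]
Integrating this bound, and also taking $\Delta=\omega$ with $n\omega^2\ge\max\{\theta,\omega\}$, we obtain
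\begin{equation}\label{eq:small}
\E\big(|\widehat\theta-\theta|\wedge\omega\big)^2\lesssim\epsilon^2\omega^2+\frac\theta{Tn}+\frac1{(Tn)^2},\qquad\PP(|\widehat\theta-\theta|>\omega)\le4e^{-cT}.
\end{equation}

\paragraph{Large deviations.}
Let $D=|G|^{-1}\sum_{t\in G}|N^t/n-\theta|$ and $\Delta=20(\omega+D)$. We claim that $|\widehat\theta-\theta|\le\Delta$ for every realization of the counts. Fix the counts and suppose $\theta'=\theta+\Delta\le1$. By Markov's inequality, at least $0.9|G|\ge0.8T$ counts satisfy $|N^t/n-\theta|\le\Delta/2$. For each of them and $B'\sim\Bin(n,\theta')$, Chebyshev's inequality gives
\[
\PP(B'\le N^t)\le\frac{4(\theta+\Delta)}{n\Delta^2}\le\frac14,
\]
so $\psi_{\theta'}(N^t)\le-1/2$. Hence $\sum_t\psi_{\theta'}(N^t)\le-0.4T+0.2T<0$, and $\widehat\theta<\theta'$. The other direction is symmetric, which proves the claim.

By Jensen's inequality, $\E D^4\le3\theta^2/n^2+\theta/n^3\le4\omega^4$. The Cauchy--Schwarz inequality and \eqref{eq:small} now give
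\[
\E\big[(\widehat\theta-\theta)^2;\ |\widehat\theta-\theta|>\omega\big]\lesssim\omega^2e^{-cT}\lesssim\frac\theta{Tn}+\frac1{(Tn)^2}.
\]
Adding the first bound in \eqref{eq:small} proves Lemma \ref{lem:rank}. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:transfer}}

Let $\epsilon_k$ be the fraction of clusters $t\in[T]$ with $p_k^t\ne p_k^\star$, so that $\sum_k\epsilon_k\le s$. Following \cite{HLDH}, call the entries in $\cI=\{k:\epsilon_k\le1/200\}$ well-aligned. Then $|\cI^c|\le200s$. Put
\[
\sigma^2=\frac1{sn}+\frac1{Kn}.
\]

\begin{proposition}\label{prop:center}
If $s\le n$, then Stage I satisfies $\E\|(a-p^\star)_\cI\|_q^q\lesssim s\sigma^q+\Phi_q(Tn,d)$.
\end{proposition}
\begin{proof}
Let $N=Tn$. For $k\in\cI$ we have $p_k^\star\in[0,2\bar p_k]$. Comparing $a_k$ with $\check p_k\wedge2\bar p_k$ gives
\[
|a_k-p_k^\star|\le\big(|\check p_k-p_k^\star|\wedge2\bar p_k\big)+2|\widetilde p_k-\bar p_k|.
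\]
Proposition \ref{prop:tune} with reference $0$ gives $\E\|\widetilde p-\bar p\|_q^q\lesssim\Phi_q(N,d)$.

For the other term, let $\theta_k^\star=1/K+(1-1/K)p_k^\star\le p_k^\star+1/K$. Then $|\check p_k-p_k^\star|\le2|\widehat\theta_k-\theta_k^\star|$. Lemma \ref{lem:rank} and the inequality $\bar p_k\wedge N^{-1}\le\sqrt{\bar p_k/N}$ give
\[
\E\big(|\check p_k-p_k^\star|\wedge2\bar p_k\big)^q\lesssim\epsilon_k\Big(\frac{p_k^\star}n+\frac1{Kn}+\frac1{n^2}\Big)^{q/2}+\Big(\bar p_k\wedge\Big(\sqrt{\frac{\bar p_k}N}+\frac1{\sqrt{KN}}\Big)\Big)^q.
\]
By H\"older's inequality, $\sum_k\epsilon_k(p_k^\star)^{q/2}\le s^{1-q/2}$. Since $n^{-2}\le(sn)^{-1}$, the first terms sum to $\lesssim s\sigma^q$.

For any $S$, we have $\sum_{k\in S}\bar p_k^{\,q/2}\le|S|^{1-q/2}$. By Lemma \ref{lem:rate}(i), the second terms therefore sum to $\lesssim\phi_N(|S|)+\|\bar p_{S^c}\|_q^q$. Choose $S$ by Lemma \ref{lem:rate}(iv).
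\end{proof}

We prove both theorems together. Let the target cluster have distribution $p$ and $\tilde n\le n$ users, with $\tilde n=n$ for Theorem \ref{thm:main}.

If $s\lambda_{\tilde n}(s)>1$, use $\|a\|_1\le2\|\widetilde p\|_1=2$. Proposition \ref{prop:tune} and Lemma \ref{lem:rate}(iii) bound the risk by a constant times $\Phi_q(\tilde n,d)=\Phi_q(\tilde n,s)$.

Otherwise $s\le\tilde n\le n$. The set $S_0=\cI^c\cup\{k:p_k\ne p_k^\star\}$ is deterministic, and Proposition \ref{prop:center} gives
\begin{equation}\label{eq:S0}
|S_0|\le201s,\qquad\E\|(p-a)_{S_0^c}\|_q^q\lesssim s\sigma^q+\Phi_q(Tn,d).
\end{equation}
By Lemma \ref{lem:rate}(i)--(iii), both $s\sigma^q$ and $\phi_{\tilde n}(|S_0|)$ are $\lesssim\phi_{\tilde n}(s)\le\Phi_q(\tilde n,s)$. Proposition \ref{prop:tune} with $S=S_0$ completes the proof. \qed

\section{Multi-Round Method}\label{app:rounds}

If $L<32$, Theorem \ref{thm:rounds} follows from Theorem \ref{thm:main}, since then $\phi_n(s)\lesssim s\sigma^q$ by \eqref{eq:tau}. Otherwise, replace $r$ by the largest integer $r'\le r$ with $L_{r'}(d/s)\ge32$. If $r'<r$, then $L_{r'}(d/s)\le e^{31}$, so the claimed bound changes by at most a constant factor. We may thus assume that $u_j=L_{r+1-j}(d/s)$ satisfies
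\[
u_1\ge32,\qquad u_{j+1}=e^{u_j-1},\qquad u_j\ge8^j,\qquad u_r=L,\qquad u_{r+1}=d/s.
\]

\subsection{The Protocol}

In each cluster, choose disjoint groups of users: a pilot group and a final group of size $\lfloor n/4\rfloor$, and test groups of sizes $n_j=\lfloor n/2^{j+1}\rfloor\ge n/2^{j+2}$ for $j\in[r]$. The pilot and final groups use uniform hashing in round 1. Stage I, applied to the $T$ pilot groups, gives $a$.

The rest runs in parallel for all clusters. Fix one, with distribution $p$. Let $y^0$ and $y^*$ be the hashed estimates of its pilot and final groups. Define
\[
\gamma_j=\frac1{su_j^2},\qquad H_j=\{k:y_k^0>\gamma_j\},\qquad A_1=[d].
\]
Round $j=1,\dots,r$ proceeds as follows.
\begin{enumerate}
\item Each user $i$ of test group $j$ has a fresh hash function $h_i$. It sends $Y_i=h_i(X_i)$ if $X_i\in A_j$, and $Y_i=K$ otherwise. Let $M_j$ count the messages different from $K$.
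\item For $k\in A_j$, the server computes
\[
y_k^j=\frac{K^2}{(K-1)^2n_j}\sum_{i:\,Y_i\ne K}\Big(\mathbf 1\{h_i(k)=Y_i\}-\frac1K\Big),\qquad\rho_j=\frac{12}{n_j}\Big(\sqrt{\frac{u_jM_j}K}+u_j\Big).
\]
It \emph{discards} $k$ if $|y_k^j-a_k|\le2\sigma+\rho_j$.
\item If $j<r$, then $A_{j+1}$ consists of the entries of $A_j\setminus H_{j+1}$ that were not discarded.
\end{enumerate}
Let $\widehat S$ be the set of entries that were never discarded. The output is a point of $\cP_d$ nearest in $\ell_q$ to the vector equal to $y^*$ on $\widehat S$ and to $a$ elsewhere. The messages of round 1 do not depend on $a$, so there are $r$ rounds in total.

\subsection{Proof of Theorem \ref{thm:rounds}}

Let $\delta=p-a$, $S=\{k:|\delta_k|>\sigma\}$ and $\bar s=s+\E|S|$. The pilot groups have size of order $n$ and at least $s$, so \eqref{eq:S0} still holds. Since $|S|\le|S_0|+\|\delta_{S_0^c}\|_q^q/\sigma^q$,
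\begin{equation}\label{eq:sbar}
\bar s\sigma^q\lesssim s\sigma^q+\Phi_q(Tn,d).
\end{equation}

\paragraph{Noise in one round.}
Condition on the pilot groups and the earlier test groups. For $k\in A_j$, write $y_k^j=p_k+w_k^j+\zeta_k^j$, where $p_k+w_k^j$ is the contribution of the users holding $k$. This contribution is $\frac K{(K-1)n_j}$ times a $\Bin(n_j,(1-1/K)p_k)$ variable. Given also the samples and messages of group $j$, $\zeta_k^j$ is a sum of at most $M_j$ independent centered Bernoulli$(1/K)$ variables, times a factor of at most $4/n_j$. Since $\E M_j\le n_jp(A_j)$, these facts and Lemma \ref{lem:conc} give the conditional bounds
\begin{equation}\label{eq:round}
\E(w_k^j)^2\le\frac{2p_k}{n_j},\qquad\E(\zeta_k^j)^2\le\frac{16\,p(A_j)}{Kn_j},\qquad\PP(|\zeta_k^j|>\rho_j)\le2e^{-3u_j}\le u_{j+1}^{-3}.
\end{equation}
Let $\mu_j=\E\,p(A_j)$, $U_j=\{k\in A_j:|w_k^j|>\sigma\}$ and $Z_j=\{k\in A_j:|\zeta_k^j|>\rho_j\}$. Every entry of $A_j$ that is not discarded in round $j$ lies in $S\cup U_j\cup Z_j$. Chebyshev's inequality and $\sigma^2\ge1/(sn)$ give $\E|U_j|\lesssim2^js\mu_j$.

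\paragraph{Heavy entries.}
Call $k$ misclassified at level $j\le r$ if $p_k>2\gamma_j$ and $k\notin H_j$, or if $p_k<\gamma_j/2$ and $k\in H_j$. Either case implies $|y_k^0-p_k|\ge\max\{p_k,\gamma_j\}/2$. By Lemma \ref{lem:conc}, its probability is at most
\[
2\exp\Big(-\frac{cn}{\gamma_j^{-1}+\gamma_j^{-2}/K}\Big)\le2\exp\Big(-\frac{cn}{(s+s^2/K)L^4}\Big)\le e^{-L},
\]
using the assumption on $n$. In particular, $\E|H_j|\le2/\gamma_j+de^{-L}\le3su_j^2$.

\paragraph{The mass of the tested entries.}
An entry of $A_{j+1}$ lies in $Z_j$, or is misclassified at level $j+1$, or lies in $S\cup U_j$ and has mass at most $2\gamma_{j+1}$. Since $e^{-L}\le L^{-2}\le u_{j+1}^{-2}$ for $j<r$,
\[
\mu_{j+1}\le u_{j+1}^{-3}+e^{-L}+2\gamma_{j+1}(\E|S|+\E|U_j|)\lesssim\frac{2^j}{u_{j+1}^2}\cdot\frac{\bar s}s.
\]
As $u_j\ge8^j$, it follows that
\begin{equation}\label{eq:mass}
\sum_{j=2}^r2^ju_j\mu_j\lesssim\frac{\bar s}s.
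\end{equation}

\paragraph{Error on $\widehat S$.}
We have $\widehat S\subseteq S\cup\bigcup_jU_j\cup\bigcup_{j<r}(Z_j\cap H_{j+1})\cup Z_r$. The sets $H_j$ depend only on the pilot group. So \eqref{eq:round} and \eqref{eq:mass} give
\[
\E|\widehat S|\lesssim\bar s+s\sum_j2^j\mu_j+\sum_{j<r}\frac s{u_{j+1}}+d\Big(\frac sd\Big)^3\lesssim\bar s.
\]
The estimate $y^*$ is independent of $\widehat S$. By \eqref{eq:var} and H\"older's inequality,
\[
\E\|(y^*-p)_{\widehat S}\|_q^q\lesssim\bar s^{\,1-q/2}n^{-q/2}+\bar s(Kn)^{-q/2}\lesssim\bar s\sigma^q.
\]

\paragraph{Error outside $\widehat S$.}
The entries outside $S_0$ are covered by \eqref{eq:S0}. If $k\in S_0$ is discarded in round $j$, then $|\delta_k|\le2\sigma+\rho_j+|w_k^j|+|\zeta_k^j|$. By \eqref{eq:round} and $|S_0|\lesssim s$,
\[
\E\|\delta_{S_0\setminus\widehat S}\|_2^2\lesssim s\sigma^2+\sum_{j=1}^r\Big(\frac{s2^ju_j\mu_j}{Kn}+\frac{2^j\mu_j}n+\frac{s4^ju_j^2}{n^2}\Big)\lesssim\frac{su_1}{Kn}+\bar s\sigma^2.
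\]
The last step uses $\mu_1=1$, \eqref{eq:mass}, and $\sum_j4^ju_j^2\lesssim L^3\le n/s$. For $q=1$, the Cauchy--Schwarz inequality and $s\le\bar s$ give $\E\|\delta_{S_0\setminus\widehat S}\|_1\lesssim s\sqrt{u_1/(Kn)}+\bar s\sigma$.

Adding the three errors, and using \eqref{eq:sbar} and $u_1=L_r(d/s)$, proves \eqref{eq:rounds}. \qed

\section{Lower Bounds}

We first treat $N$ users with a common distribution. Let $mD<d$. Label one symbol $0$, and choose $m$ disjoint blocks of $D$ other symbols. Let $p^\circ$ put mass $1/2$ on $0$ and mass $1/(2mD)$ on each block symbol. Draw $J_1,\dots,J_m$ independently: $J_i=0$ with probability $1/2$, and otherwise $J_i$ is uniform on block $i$. With $e_k$ the point mass at $k$ and $0<\alpha\le1/(4m)$, put
\[
p_J=p^\circ+\alpha\sum_{i=1}^m(e_{J_i}-e_0).
\]
Then $p_J\in\cP_d$ and $\|p_J-p^\circ\|_0\le m+1$.

\begin{lemma}\label{lem:lower}
Let $K'=K\wedge mD$ and $v=N\alpha\ln(1+K'\alpha)$. If $v\le10^{-4}L_r(D)$, then every $r$-round protocol has $\E\|\widehat p-p_J\|_q^q\ge m\alpha^q/32$.
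\end{lemma}
\begin{proof}
Below, $k$ ranges over the $mD$ block symbols. We include any randomness of the estimator in the public randomness.

\emph{One message.} For a channel $W$, define
\[
\nu(y)=\frac{W(y|0)}4+\frac{\sum_kW(y|k)}{2mD},\qquad
V_k(W)=4\alpha^2+\alpha\sum_yW(y|k)\ln\Big(1+\frac{\alpha W(y|k)}{\nu(y)}\Big).
\]
Messages with $\nu(y)=0$ never occur, and we omit them. Let $k$ lie in block $i$, and fix the other coordinates $J_{-i}$. Let $P$ and $Q$ be the laws of the message when $J_i=k$ and $J_i=0$. Both are at least $\nu$ entry-wise, and $P-Q=\alpha(W(\cdot|k)-W(\cdot|0))$. Hence
\begin{equation}\label{eq:kl}
\KL(P\|Q)+\KL(Q\|P)\le\sum_y|P(y)-Q(y)|\ln\Big(1+\frac{|P(y)-Q(y)|}{\nu(y)}\Big)\le V_k(W),
\end{equation}
because the messages with $P(y)<Q(y)$ contribute at most $\sum_y\alpha^2W(y|0)^2/\nu(y)\le4\alpha^2$. Moreover,
\[
\frac1{mD}\sum_{k,y}\frac{W(y|k)^2}{\nu(y)}\le2\sum_y\max_kW(y|k)\le2K'.
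\]
Jensen's inequality with weights $W(y|k)/(mD)$ then gives
\begin{equation}\label{eq:budget}
\frac1{mD}\sum_kV_k(W)\le4\alpha^2+\alpha\ln(1+2K'\alpha)\le10\alpha\ln(1+K'\alpha).
\end{equation}

\emph{Reduction to testing.} Let $V_{k,j}$ be the sum of $V_k(W)$ over the channels used in rounds $1,\dots,j$. It is known before round $j$ begins. Let $V_k$ be the sum over all rounds. By \eqref{eq:budget}, the average of $V_k$ over $k$ is at most $10v$ on every transcript.

For $k$ in block $i$, let $P_k$ and $Q_k$ be the joint laws of $J_{-i}$, the public randomness and the messages, given $J_i=k$ and given $J_i=0$. Since $\PP(J_i=0)=1/2$, we have $\E_{Q_k}V_k\le2\E V_k$. So at least half of the symbols $k$ satisfy $\E_{Q_k}V_k\le40v$. Let $E_k=\{\widehat p_k\ge p_k^\circ+\alpha/2\}$. We show that each such $k$ satisfies
\begin{equation}\label{eq:test}
P_k(E_k^c)+D\,Q_k(E_k)\ge1/2.
\end{equation}
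This proves the lemma, because
\[
\E\|\widehat p-p_J\|_q^q\ge\Big(\frac\alpha2\Big)^q\sum_k\Big(\frac{P_k(E_k^c)}{2D}+\frac{Q_k(E_k)}2\Big)\ge\Big(\frac\alpha2\Big)^q\frac m8.
\]

\emph{The case $L_r(D)\le32$.} This includes $r=\infty$. The chain rule and \eqref{eq:kl} give $\KL(Q_k\|P_k)\le40v\le1/2$. Pinsker's inequality yields \eqref{eq:test}.

\emph{The case $L_r(D)>32$.} We may assume $Q_k(E_k)\le1/D$. Put $u_j=L_{r+1-j}(D)$ and $v_j=2^{-j-4}u_j$. Then $u_{j+1}=e^{u_j-1}\ge2u_j$, so the $v_j$ are nondecreasing. For $j\le r$, let $F_j$ be the event that $j$ is the first round with $V_{k,j}>v_j$. Let $F_{r+1}$ be the event that there is no such round and $E_k$ occurs.

The event $F_1$ depends only on the public randomness, so $P_k(F_1)=Q_k(F_1)\le40v/v_1\le1/4$. For $1\le j<r$, Markov's inequality and $2^{j-1}u_1\le u_j$ give
\[
Q_k(F_{j+1})\le\frac{40v}{v_{j+1}}\le0.256\,u_je^{1-u_j}\le e^{-u_j/2}.
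\]
Also $Q_k(F_{r+1})\le1/D=e^{1-u_r}\le e^{-u_r/2}$.

Fix $j\le r$. Run the first $j$ rounds, but halt just before the first round $l$ with $V_{k,l}>v_l$. The resulting transcript determines whether $F_{j+1}$ occurs. By the chain rule and \eqref{eq:kl}, the divergence of its law under $P_k$ from its law under $Q_k$ is at most $v_j$. Data processing gives $P(F)\ln(1/Q(F))\le\KL(P\|Q)+\ln2$ for any laws $P,Q$ and event $F$. Therefore
\[
P_k(F_{j+1})\le\frac{2(v_j+1)}{u_j}\le2^{-j-2}.
\]
Summing, $P_k(E_k)\le\sum_{j=1}^{r+1}P_k(F_j)\le1/2$, which proves \eqref{eq:test}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $m_0\in[s]$ and let $m=\max\{1,m_0-1\}$, so that $m_0/2\le m\le m_0$ and $m+1\le s$. Let $c_0=10^{-4}/4$. We apply Lemma \ref{lem:lower} twice.

First take $D=\lfloor(d-1)/m\rfloor\ge d/(4m_0)$ and $\alpha=c_0\big(m_0^{-1}\wedge\tau_N(L_r(d/m_0))\big)$. By induction on $r$, $L_r(4x)\le4L_r(x)$. Hence $v\le c_0L_r(d/m_0)\le10^{-4}L_r(D)$.

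Next take $D=1$ and $\alpha=c_0\big(m_0^{-1}\wedge(Nm_0)^{-1/2}\big)$. Then $v\le Nm\alpha^2\le10^{-4}$.

Choose the better of the two, and maximize over $m_0$. We obtain a fixed $p^\circ$ and a prior on $\{p\in\cP_d:\|p-p^\circ\|_0\le s\}$ under which every $r$-round protocol with $N$ users has risk $\gtrsim\Phi_q^{(r)}(N,s)$.

For the first term of the theorem, draw the target distribution from this prior with $N=n$. Let $p^\star$ and all other clusters equal $p^\circ$. The users of the other clusters have a known distribution, so they can be simulated from public randomness. This gives $\Phi_q^{(r)}(n,s)$.

For the second term, use the prior with $d$ in place of $s$ and $N=Tn$. Let $p^\star$ and all clusters equal the drawn distribution. This gives $\Phi_q^{(r)}(Tn,d)$.

For a new cluster, use $N=\tilde n$ in the first argument and $N=Tn+\tilde n\le2Tn$ in the second. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

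The one-round claims follow from Theorems \ref{thm:main}, \ref{thm:transfer} and \ref{thm:lower}. For general $r$, the condition on $n$ gives $\frac1{sn}+\frac{L_r(d/s)}{Kn}\le s^{-2}$. By Lemma \ref{lem:rate}(i), the term $m=s$ of $\Phi_q^{(r)}(n,s)$ is then at least the first term of \eqref{eq:rounds}. Since $L_r(1)=1$, the term $m=d$ of $\Phi_q^{(r)}(Tn,d)$ is $d(d^{-1}\wedge\lambda_{Tn}(d))^q$. By the proof of Proposition \ref{prop:explicit}, this is of order $\Phi_q(Tn,d)$ if $q=1$ or $KTn\ge d^2$. \qed

\end{document}
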